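# A diffusion limit for stepwise estimation of high-dimensional pair-copula constructions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stepwise semiparametric (SSP) estimator of a pair-copula with $k$ conditioning variables, when $k$ grows with the sample size $n$. The errors made at the lower levels add up to a diffusion. It moves the law of the pseudo-observations according to an explicit nonlinear equation, with $k/n$ as time. We prove this in three settings. The first is a C-vine whose conditioning variables have a known distribution, and whose remaining lower-level pair-copulae are smooth and within order $n^{-1/2}$ of independence. Here we find the exact limit for $k$ proportional to $n$, including the bias and variance at every lower level. The second is any regular vine whose lower levels are independence copulae, all fitted with the Frank, Plackett or Farlie–Gumbel–Morgenstern family. The equation then gives the leading bias for $k\le n^{1-\varepsilon}$, and the usual normal limit can fail once the number of parameters is of order $n$. The third is any regular vine with well-conditioned Gaussian lower levels, all estimated from standardised normal scores, and $k/n\to\gamma\in(0,1)$. A Gaussian pair-copula is then estimated as precisely as by a sample partial correlation. Every other absolutely continuous pair-copula is distorted, and loses any tail dependence.

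## 1. Introduction

A pair-copula construction (PCC) assembles a multivariate copula from bivariate ones, arranged in the levels of a regular vine (Joe [12], Bedford and Cooke [2], Aas *et al.* [1]). Such models are nearly always fitted one level at a time. Each fitted pair-copula transforms the data, and the result is handed to the next level as if it were a sample from the pair-copula there. Hobæk Haff [11] showed that this stepwise semiparametric (SSP) estimator is consistent and asymptotically normal in fixed dimension, and efficient for the Gaussian copula. Its attraction, however, lies in high dimensions, where the data pass through many fitted transformations before they reach the upper levels.

The closest work on that situation is by Gauss and Nagler [9], who give conditions on general vines under which the classical conclusions survive as the dimension $d$ diverges. With nonparametric margins, their consistency theorem needs $n$ to grow faster than $d^3$. Their simulations also show much larger biases for Gumbel vines than for Gaussian ones. What the estimator converges to when the classical conclusions fail has, to our knowledge, not been determined.

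We address this question for levels up to the order of the sample size. Suppose that the lower levels are independence copulae, but are fitted with a family whose score at independence is $a(u)a(v)$, where $\int a^2=1$. Put $A(u)=\int_0^u a$ and

$$
\mathcal L_r\varphi=\frac12\sum_{s=1}^2\partial_s\{A(u_s)^2\partial_s\varphi\}+rA(u_1)A(u_2)\,\partial_1\partial_2\varphi .
$$

The central object of the paper is the flow of copulae

$$
\frac{d}{dt}\int\varphi\,dC_t=\int\mathcal L_{r(t)}\varphi\,dC_t,\qquad r(t)=\int a(u_1)a(u_2)\,dC_t,\qquad C_0=C. \tag{1}
$$

At an edge with $k$ conditioning variables and true pair-copula $C$, the estimator is fed a sample from $C_t$ instead of $C$. The table shows the settings in which we prove this.

| | Vine | Lower levels | Range | Result |
|---|---|---|---|---|
| Theorem 1 | C-vine, known law of the conditioning variables | smooth, parameters $O(n^{-1/2})$ | $k/n\to\gamma<\infty$ | $t=\gamma$, with an extended equation for nonzero parameters |
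| Theorem 3 | any, all edges estimated | independence, fitted by Frank, Plackett or FGM | $k\le n^{1-\varepsilon}$ | first order in $t=k/n$ |
| Theorem 4 | any, all edges estimated | Gaussian, well-conditioned | $k/n\to\gamma<1$ | $t=-\log(1-\gamma)$ |

Theorem 2 shows that for the smooth families, the flow drives every copula with maximal correlation below one to independence. It keeps the margins uniform, so histograms of the pseudo-observations do not reveal the distortion.

Several of these phenomena have counterparts in regression. Sur and Candès [17] found the bias and variance of logistic regression with proportionally many covariates. Cattaneo *et al.* [5] showed that two-step estimators acquire a bias with order $\sqrt n$ covariates in the first step. It is also known that least squares residuals look too Gaussian in high dimensions (Mammen [16], El Karoui and Purdom [7]), and Theorem 4(a) is a rank-based, bivariate form of that fact. Equation (1) is of McKean–Vlasov type (Sznitman [18]). Limits of this type have been derived for online learning algorithms by Wang *et al.* [20], whose martingale approach we share.

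Section 2 describes the estimator, Section 3 contains the results and Section 4 two examples. Section 5 says what remains open. The proofs are in the Appendix.

Throughout, we observe $n$ independent copies of a vector with continuous margins that follows a simplified PCC. We fix one edge, with conditioned variables $X_1,X_2$ and a conditioning set $D$ of size $k$. Its pair-copula $C$, called the top copula, does not depend on $n$. Only the $k(k+3)/2$ edges below it matter for its estimation.

For $s=1,2$, the set $D$ has an ordering $d_1,\dots,d_k$ such that each $(s,d_j\,|\,d_1,\dots,d_{j-1})$ is an edge. The ordering may depend on $s$, but in a C-vine it does not. Let $c_{\theta_{js}}$ be the copula density of that edge, and let

$$
U_s^j=F(X_s\,|\,X_{d_1},\dots,X_{d_j}),\qquad V_j=F(X_{d_j}\,|\,X_{d_1},\dots,X_{d_{j-1}})
$$

be the conditional probability transforms. Then

$$
U_s^j=h_{\theta_{js}}(U_s^{j-1}\,|\,V_j),\qquad h_\theta(u\,|\,v)=\int_0^uc_\theta(w,v)\,dw .
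$$

The $V_j$ are independent and uniform. The pair $(U_1^k,U_2^k)$ has law $C$ and is independent of them.

## 2. Stepwise semiparametric (SSP) estimator

### 2.1. Pseudo-observations

Let $\hat u_{is}^0$ be the rank of the $i$th observation of $X_s$, divided by $n+1$. The estimator runs the recursion

$$
\hat\theta_{js}=\arg\max_{\theta\in\Theta}\sum_{i=1}^n\log c_\theta(\hat u^{j-1}_{is},\hat v_{ij}),\qquad \hat u_{is}^j=h_{\hat\theta_{js}}(\hat u_{is}^{j-1}\,|\,\hat v_{ij}). \tag{2}
$$

We call (2) the *chain* of variable $s$, and the vector $\hat v_j$ its $j$th *partner*. The partner estimates $V_j$. It is the output of a shorter chain, that of $d_j$ given $d_1,\dots,d_{j-1}$.

The top copula is fitted with a family $c^*_\vartheta$, which may differ from $c_\theta$. The estimate $\hat\vartheta$ maximises $\sum_i\log c^*_\vartheta(\hat u^k_{i1},\hat u^k_{i2})$ over a compact parameter set.

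### 2.2. Families through independence

"Smooth" will mean infinitely differentiable up to the boundary.

**Condition 1.** The set $\Theta$ is a compact interval with $0$ in its interior, and $c_\theta(u,v)$ is smooth and positive on $\Theta\times[0,1]^2$. Further, $c_0=1$ and $\partial_\theta c_\theta(u,v)|_{\theta=0}=a(u)a(v)$, where $\int a^2=1$ and $a'$ has no zero. Finally, $c_\theta(u,\cdot)$ is nonconstant whenever $\theta a(u)\ne0$.

Uniform margins imply $\int a=0$. Hence $A$ vanishes at $0$ and $1$, and nowhere else.

**Condition 2.** In addition, $a(u)=\sqrt3(1-2u)$, $\Theta=-\Theta$ and $c_\theta(u,v)=c_\theta(v,u)=c_{-\theta}(1-u,v)$.

After a change of parameter, the Frank, Plackett and Farlie–Gumbel–Morgenstern (FGM) families satisfy both conditions. The Ali–Mikhail–Haq family satisfies Condition 1, with the same $a$. The Gaussian family has $a=\Phi^{-1}$ and is treated separately.

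## 3. Asymptotics at high levels

### 3.1. C-vines

Consider a C-vine with roots $d_1,\dots,d_k$ whose joint distribution is known, so that the exact $V_j$ serve as partners in (2). This is a vine regression model, in the spirit of Kraus and Czado [14], with two responses and a known covariate law. The margins of $X_1$ and $X_2$ remain unknown. We let

$$
k=\lfloor\gamma n\rfloor,\qquad\theta_{js}=\beta_s(j/n)/\sqrt n, \tag{3}
$$

where $\gamma>0$ and $\beta_1,\beta_2$ are Lipschitz on $[0,\gamma]$. With this scaling, the total influence of the conditioning variables is of order one.

If $\beta=0$, then $C$ may be any copula, and we put $S=0$. Otherwise, we assume that $C$ has a smooth positive density $c$ on $[0,1]^2$. Writing $A_s=A(u_s)$, we let $p_t$ be the smooth positive solution of

$$
-\partial_tp=\frac12\sum_s\beta_s^2\,\partial_s(A_s^2\partial_sp)+\beta_1\beta_2\,\partial_1\partial_2(A_1A_2p),\qquad p_\gamma=c, \tag{4}
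$$

and put $S(t,u)=\sum_s\beta_s(t)\,\partial_s(A_sp_t)/p_t$.

The true and the estimated transforms are described jointly by the Itô system

$$
\begin{aligned}
dU_s&=\beta_sA(U_s)\,dZ,\qquad dZ=S(t,U)\,dt+dW_0,\\
d\hat U_s&=\frac{A(\hat U_s)}{H_s}\{g_s\,dZ+a(\hat U_s)\,dt+dW_s\}.
\end{aligned} \tag{5}
$$

Here $U(0)=\hat U(0)$ has density $p_0$, or law $C$ if $\beta=0$. The Brownian motion $W_0$ is independent of the Gaussian martingale $(W_1,W_2)$, which has $d\langle W_s,W_{s'}\rangle=R_{ss'}\,dt$. The coefficients are moments of the solution itself:

$$
R_{ss'}(t)=\mathrm E\{a(\hat U_s)a(\hat U_{s'})\},\qquad H_s=R_{ss},\qquad g_s(t)=\mathrm E\{a(\hat U_s)S(t,U)\}.
$$

**Theorem 1.** *Assume Condition 1 and the setting above. Then (5) has a solution on $[0,\gamma]$ with $H_1,H_2>0$, which is unique in law.*

*(a) For every smooth $\varphi$ on $[0,1]^4$ and every sequence $j=j_n\le k$,*

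$$
\frac1n\sum_{i=1}^n\varphi(U_i^j,\hat u_i^j)=\mathrm E\,\varphi\{U(j/n),\hat U(j/n)\}+O_P(n^{-1/2}).
$$

*(b) If $j/n\to t$, then*

$$
\sqrt n\,\hat\theta_{js}\xrightarrow{d}\mathcal N\{\mu_s(t)\beta_s(t),\,1/H_s(t)\},\qquad\mu_s=\mathrm E\{a(\hat U_s)a(U_s)\}/H_s .
$$

*(c) If $\log c_\vartheta^*(u)$ is jointly continuous in $\vartheta$ and $u\in[0,1]^2$, then the distance from $\hat\vartheta$ to the set of maximisers of $\mathrm E\log c^*_\vartheta\{\hat U(\gamma)\}$ tends to zero in probability.*

The proof is in Appendix A.2. The theorem allows more conditioning variables than observations.

The three terms that move $\hat U_s$ have simple meanings. The first is the part of the true dependence that the estimator finds. The second is the influence of an observation on the estimate used to transform it. The third is the noise that the other observations put into that estimate.

### 3.2. Loss of dependence

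Let $\beta=0$. The generator of $\hat U_s$ is then $f\mapsto(A^2f')'/(2H_s)$, which leaves the uniform law invariant. Thus $H_s=1$, and the law $C_t$ of $\hat U(t)$ is a copula that satisfies (1) for all $t\ge0$.

Let $\varrho(t)$ be the maximal correlation of $C_t$, that is, the supremum of the correlations between functions of its two coordinates. We have $\varrho(0)<1$ if, for instance, $C$ has a density bounded away from zero.

**Theorem 2.** *Under Condition 1, $\varrho$ is nonincreasing. If $0<\varrho(0)<1$, then $\varrho(t)<\varrho(0)$ for every $t>0$, and $\varrho(t)\to0$ exponentially fast.*

The proof is in Appendix A.3. It follows that for such $C$, the empirical distribution of the pseudo-observations is inconsistent for every $\gamma>0$. The strict loss arises because $Aa'$ is not constant. For the Gaussian family, by contrast, $Aa'\equiv-1$.

### 3.3. Regular vines

We now estimate every margin and every pair-copula, on an arbitrary vine. The partners then depend on each other through order $k^2$ estimates. Nevertheless, (1) still gives the leading term.

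**Theorem 3.** *Assume Conditions 1 and 2. Let the variables in $D$ be independent of each other and of $(X_1,X_2)$, and let $k\le n^{1-\varepsilon}$ for some $\varepsilon>0$. The following holds for any sequence of regular vines and any copula $C$.*

*(a) With probability tending to one, all lower-level estimates are at most $(\log n)^7/\sqrt n$ in absolute value.*

*(b) For every smooth $\psi$ on $[0,1]^2$,*

$$
\frac1n\sum_i\psi(\hat u_i^k)=\frac1n\sum_i\psi(\hat u_i^0)+\frac kn\int\mathcal L_{r(0)}\psi\,dC+o_P\Big(\frac kn+\frac1{\sqrt n}\Big).
$$

*(c) Let $C$ have density $c^*_{\vartheta}$ in an identifiable family that is positive and jointly smooth on the closed square. Suppose that $\vartheta$ is an interior point, with score $\psi$ and nonsingular Fisher information $\mathcal I$. Let $\hat\vartheta^{\,\mathrm{SP}}$ be the bivariate semiparametric estimator of Genest et al. [10], computed from $(X_1,X_2)$ alone. Then*

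$$
\hat\vartheta=\hat\vartheta^{\,\mathrm{SP}}+\frac kn\,b(\vartheta)+o_P\Big(\frac kn+\frac1{\sqrt n}\Big),\qquad b(\vartheta)=\mathcal I^{-1}\int\mathcal L_{r(0)}\psi\,dC .
$$

The proof is in Appendix A.4. If $k/\sqrt n\to\tau$, then $\sqrt n(\hat\vartheta-\vartheta)$ has the usual normal limit, shifted by $\tau b(\vartheta)$. When $b(\vartheta)\neq0$, the classical limit therefore holds in this range if and only if the number of parameters is $o(n)$. Consistency lasts much longer, for up to $n^{2-2\varepsilon}$ parameters. The leading bias is the same for all vine structures.

### 3.4. Gaussian lower levels

Suppose now that all pair-copulae below the top are Gaussian, and are fitted as such. Their parameters need not be small. We assume that for $s=1,2$, the correlation matrix of the Gaussian copula of $(X_s,X_D)$ has eigenvalues bounded away from zero and infinity.

We make one small change to the estimator: the normal scores $\Phi^{-1}\{i/(n+1)\}$ are rescaled to have mean square one before the recursion starts.

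Let $C$ have a density. Let $\epsilon$ have standard normal margins, copula $C$ and covariance matrix $\Sigma$, and let $G\sim\mathcal N_2(0,\Sigma)$ be independent of $\epsilon$. Define

$$
Y_\gamma=\sqrt{1-\gamma}\,\epsilon+\sqrt\gamma\,G. \tag{6}
$$

For $a=\Phi^{-1}$, equation (1) describes an Ornstein–Uhlenbeck process on the normal scale. Its solution at time $-\log(1-\gamma)$ is the copula of $Y_\gamma$.

**Theorem 4.** *In this setting, let $k/n\to\gamma\in[0,1)$. The following holds for any sequence of regular vines.*

*(a) The empirical distribution of $\{\Phi^{-1}(\hat u^k_{i1}),\Phi^{-1}(\hat u_{i2}^k)\}$, $i=1,\dots,n$, converges in probability, in the Wasserstein distance $W_2$, to the law of $Y_\gamma$. For $\gamma>0$, this law has copula $C$ if and only if $C$ is Gaussian.*

*(b) If $C$ is Gaussian with parameter $\rho$, then its SSP estimate satisfies*

$$
\sqrt{n-k}\,(\hat\rho-\rho)\xrightarrow{d}\mathcal N\{0,(1-\rho^2)^2\}.
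$$

The proof is in Appendix A.5. The limit in (b) is that of the sample partial correlation of normal data (Fisher [8]). The agreement between ranks and normal data, found in fixed dimension by Klaassen and Wellner [13] and Hobæk Haff [11], thus persists with order $n^2$ parameters.

Part (a) also yields a remedy for non-Gaussian $C$. The law of $Y_\gamma$ has covariance matrix $\Sigma$, so it determines $C$ by division of characteristic functions. One may therefore choose $\vartheta$ to minimise the $W_2$ distance between the empirical distribution in (a) and the law of $Y_{k/n}$ under $c^*_\vartheta$. For an identifiable, weakly continuous family with a compact parameter set, this estimator is consistent.

## 4. Examples

**Example 4.1.** Let the lower levels be fitted with Frank, Plackett or FGM copulae. Then $A(u)=\sqrt3\,u(1-u)$, so that $\int Aa'=-1$ and $\int(Aa')^2=6/5$. Moreover, $r(t)$ is Spearman's rho of $C_t$. With $x=1-2u_1$ and $y=1-2u_2$, equation (1) gives

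$$
r'(t)=\tfrac94\,r(t)\int(1-x^2)(1-y^2)\,dC_t-\tfrac92\int xy(2-x^2-y^2)\,dC_t .
$$

For an FGM top copula, this yields $r'(0)=-r(0)/5$. For a top copula from any of the three families, expansion around independence gives

$$
b(\vartheta)=\Big\{\Big(\int Aa'\Big)^2-\int(Aa')^2\Big\}\vartheta+O(\vartheta^2)=-\frac\vartheta5+O(\vartheta^2).
$$

Weak dependence is thus shrunk by a fraction of about $k/(5n)$. In particular, the bias in Theorem 3(c) is nonzero for all small $\vartheta\ne0$.

The lower-level estimates in Theorem 1 are shrunk as well. At $t=0$ we have $H_s=1$ and $g_s=\beta_s$, and Itô's formula gives $H_s'(0)=0$ and $\mu_s'(0)=-\frac12\int(Aa')^2=-3/5$.

**Example 4.2.** In Theorem 4, let $C$ be a Gumbel or Student's $t$-copula, and let $\rho<1$ be the correlation of $\epsilon$. By convexity, $(\epsilon_1+\epsilon_2)/2$ has moment generating function at most $e^{\lambda^2/2}$. That of the average of the coordinates of $Y_\gamma$ is therefore at most $e^{v\lambda^2/2}$, where $v=1-\gamma(1-\rho)/2$. For $\gamma>0$ we have $v<1$, and

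$$
\mathrm P(Y_{\gamma,1}>y,\;Y_{\gamma,2}>y)\le e^{-y^2/(2v)}=o\{1-\Phi(y)\}.
$$

The lower tail is treated in the same way. The limiting law of the pseudo-observations has no tail dependence, although the model is correctly specified. The argument applies to any $C$ with a density.

## 5. Concluding remarks

In the settings studied, each fitted level acts on the pseudo-observations as a diffusion run for a time of order $1/n$. The effect reaches the size of the sampling error at level $\sqrt n$, and destroys consistency at levels proportional to $n$. The Gaussian copula with Gaussian lower levels is exempt. Thus the fitting procedure can itself make pair-copulae at very high levels look weak or Gaussian.

We have not found the exact limit for a fully estimated non-Gaussian vine with $k$ proportional to $n$. Theorem 1 needs a known law for the conditioning variables, and Theorem 3 stops at $n^{1-\varepsilon}$. Nor do we cover strong non-Gaussian dependence at the lower levels, or lower-level families such as Gumbel's, for which independence is a boundary point. Finally, the vine and the families are fixed in advance, and selecting them from the data would require a separate analysis.

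## Appendix

The letters $K$ and $\kappa$ denote large and small positive constants, which may change from line to line.

### A.1. Two preliminary facts

*Linear equations.* The stochastic differential equations below have coefficients that are continuous in time and smooth on a closed cube. Those of coordinate $x_q$ contain the factor $A(x_q)$, so the cube is invariant.

For such an equation, the Feynman–Kac expectation with a smooth potential and a smooth terminal function solves the backward equation. Its spatial derivatives of each order are bounded in terms of those of the data. This follows from the differentiability of stochastic flows (Kunita [15]) and needs no ellipticity. In particular, (4) has a smooth positive solution.

Let $X$ and $\tilde X$ have the same initial law and generators $L$ and $\tilde L$, and put $\varphi_v(x)=\mathrm E\{\varphi(X_t)\,|\,X_v=x\}$. Itô's formula gives

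$$
\mathrm E\varphi(\tilde X_t)-\mathrm E\varphi(X_t)=\int_0^t\mathrm E(\tilde L_v-L_v)\varphi_v(\tilde X_v)\,dv. \tag{7}
$$

*The likelihood near independence.* Under Condition 1, we may write

$$
\log c_\theta(u,v)=\theta a(u)a(v)-\tfrac12\theta^2\omega(\theta,u,v)
$$

with $\omega$ smooth. Put $\bar\omega(\theta,u)=\int\omega\,dv$. Then $\bar\omega(0,u)=a(u)^2$. By Jensen's inequality, $\bar\omega\ge0$, with strict inequality when $a(u)\neq0$.

The average log-likelihood of any data set has the form $\theta T-\theta^2\Omega(\theta)/2$, where $T$ and $\Omega$ are the averages of $a(u)a(v)$ and $\omega$. Suppose that $\inf\Omega\ge\kappa$. Comparison with $\theta=0$ and the likelihood equation give

$$
|\hat\theta|\le2|T|/\kappa,\qquad T=\hat\theta\,\Omega(0)+O(\hat\theta^2). \tag{8}
$$

The second relation holds trivially if $\hat\theta$ is an endpoint of $\Theta$.

### A.2. Proof of Theorem 1

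*Step 1: a forward description of the data.* Suppose that $\beta\ne0$. Define

$$
(T_jf)(u)=\int f\{h_{\theta_{j1}}(u_1|v),h_{\theta_{j2}}(u_2|v)\}\prod_sc_{\theta_{js}}(u_s,v)\,dv .
$$

We have $h_\theta(u|v)=u+\theta A(u)a(v)+O(\theta^2)$, as well as $\int h_\theta(u|v)\,dv=u$ and $\int c_\theta(u,v)\,dv=1$. Taylor expansion therefore shows that $n(T_j-I)$ equals the operator on the right of (4), up to $O(n^{-1/2})$. Consequently,

$$
T_jp_{j/n}=p_{(j-1)/n}\{1+O(n^{-3/2})\}. \tag{9}
$$

Let $q_j(v|u)$ be the integrand of $T_jp_{j/n}(u)$, normalised to be a density in $v$. Uniformly,

$$
q_j(v|u)=1+n^{-1/2}a(v)S(j/n,u)+O(n^{-1}). \tag{10}
$$

The true density of one observation $(U^0,V_1,\dots,V_k)$ is $c(U^k)\prod_{j,s}c_{\theta_{js}}(U_s^{j-1},V_j)$. By (9) and telescoping, its ratio to

$$
p_0(U^0)\prod_jq_j(V_j\,|\,U^{j-1}) \tag{11}
$$

is uniformly $1+O(n^{-1/2})$. Integrating out the $V_j$ and letting $n\to\infty$ shows that $p_0$ is a copula density.

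The likelihood ratio for one observation has second moment $1+O(n^{-1})$ under (11). That for $n$ observations thus has a bounded second moment. By the Cauchy–Schwarz inequality, it suffices to prove (a) under (11). If $\beta=0$, we use the true law, for which $q_j=1$.

*Step 2: the limit system.* Fix $\eta>0$. Let $M=(R,g)$ be a continuous path, with $R$ positive semidefinite and entries bounded by $\sup a^2$ and $\sup|a|\sup|S|$, respectively. Solve (5) with these coefficients and with $H_s$ replaced by $H_s\vee\eta$. Let $\Gamma M$ be the resulting path of moments.

The coefficients of the generator are Lipschitz in $M$. Hence (7) gives

$$
|\Gamma M-\Gamma\tilde M|(t)\le K\int_0^t|M-\tilde M|(v)\,dv .
$$

So $\Gamma$ has a unique fixed point, which is Lipschitz in time.

As long as $H_s\ge\eta$, Itô's formula yields

$$
H_s'=\frac2{H_s}\mathrm E\big[(Aaa')(\hat U_s)\{g_sS+a(\hat U_s)\}\big]+\Big(\frac{g_s^2}{H_s^2}+\frac1{H_s}\Big)\mathrm E\big[\{A^2(a'^2+aa'')\}(\hat U_s)\big].
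$$

Since $|g_s|\le K\sqrt{H_s}$, the first term is bounded independently of $\eta$. The function $A^2a'^2$ is positive at the only zero of $a$, so $A^2(a'^2+aa'')\ge\kappa-K|a|$. It follows that $H_s'>0$ whenever $H_s$ is small. As $H_s(0)=1$, we can choose $\eta$ such that $H_s\ge2\eta$ throughout. The truncation is then inactive. The same bound holds for any solution of (5) with $H_s>0$, which proves uniqueness.

*Step 3: one level.* Condition on the past, meaning $U^0,V_1,\dots,V_{j-1}$ for all observations. Write $x_i=(U_i^{j-1},\hat u_i^{j-1})\in[0,1]^4$ and

$$
\langle f\rangle=\frac1n\sum_if(x_i),\qquad N(f)=\frac1{\sqrt n}\sum_if(x_i)a(V_{ij}).
$$

The $V_{ij}$ are conditionally independent, with densities (10). For bounded $f$ and $\tilde f$, the variable $N(f)$ is therefore bounded in every $L^m$, and

$$
\mathrm EN(f)=\langle fS\rangle+O(n^{-1/2}),\qquad\operatorname{Cov}\{N(f),N(\tilde f)\}=\langle f\tilde f\rangle+O(n^{-1/2}). \tag{12}
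$$

Suppose that $\langle a(\hat u_s)^2\rangle\ge\eta$ for $s=1,2$. A fixed proportion of the points then have $|a(\hat u_s)|\ge\sqrt{\eta/2}$, so $\inf_\theta\langle\bar\omega(\theta,\hat u_s)\rangle\ge\kappa$.

Moreover, $\sup_\theta|\Omega(\theta)-\langle\bar\omega(\theta,\hat u_s)\rangle|$ is $O(n^{-1/2})$ in every $L^m$. To see this, bound the supremum by the value at zero plus the integral of the absolute derivative, and use moment bounds for independent sums. Thus (8) applies outside an event whose probability is smaller than any power of $n^{-1}$. Since $\Theta$ is bounded,

$$
\sqrt n\,\hat\theta_{js}=\frac{N\{a(\hat u_s)\}}{\langle a(\hat u_s)^2\rangle}+O(n^{-1/2})\quad\text{in every }L^m. \tag{13}
$$

Put $\zeta=\sqrt n(\theta_{j1},\theta_{j2},\hat\theta_{j1},\hat\theta_{j2})$, and expand the four $h$-functions to second order. The increment of $\langle\varphi\rangle$ at level $j$ is

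$$
\frac1n\sum_{q=1}^4\zeta_qN\{A(x_q)\partial_q\varphi\}+\frac1{2n}\sum_{q,q'=1}^4\zeta_q\zeta_{q'}\langle A(x_q)A(x_{q'})\partial_q\partial_{q'}\varphi\rangle+O(n^{-3/2})
$$

in every $L^m$. In the second-order term we have replaced $a(V_{ij})^2$ and $\partial_\theta^2h_\theta(\cdot|V_{ij})|_{\theta=0}$ by their integrals over $v$, which are $1$ and $0$. This changes the averages by $O(n^{-1/2})$.

By (12) and (13), the increment is $O(n^{-1})$ in $L^4$, and its conditional mean is

$$
n^{-1}\langle\hat L_j\varphi\rangle+O(n^{-3/2}). \tag{14}
$$

Here $\hat L_j$ is the generator $L_{j/n}$ of (5), with $M$ replaced by the empirical moments $\hat M_{j-1}$. The constants depend on $\varphi$ only through its derivatives up to order three.

*Step 4: summation over levels.* Let $\Delta_j=|\hat M_j-M(j/n)|$, and let $\tau$ be the first $j$ with $\Delta_j>\eta$. Step 3 applies at every level $j\le\tau$.

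Fix $j$, and let $\varphi_t$ solve the backward equation for $L_t$ with $\varphi_{j/n}=\varphi$. The coefficients are Lipschitz in time, so

$$
\varphi_{(l-1)/n}-\varphi_{l/n}=n^{-1}L_{l/n}\varphi_{l/n}+O(n^{-2}).
$$

Apply (14) to $\varphi_{l/n}$ and sum over $l\le j$. On $\{j\le\tau\}$, the error in (a) is the sum of four terms:

- the initial error, due to sampling and ranking, which is $O(n^{-1/2})$ in $L^4$;
- a martingale stopped at $\tau$, which is $O(n^{-1/2})$ in $L^4$ by Burkholder's inequality;
- a remainder of order $n^{-1/2}$;
- a term bounded by $Kn^{-1}\sum_{l<j}\Delta_l$.

Taking for $\varphi$ the functions that define $M(j/n)$, we obtain

$$
\|\Delta_j1_{j\le\tau}\|_4\le Kn^{-1/2}+\frac Kn\sum_{l<j}\|\Delta_l1_{l\le\tau}\|_4 .
$$

By Gronwall's lemma, the left side is $O(n^{-1/2})$. Markov's inequality then gives $\mathrm P(\tau\le k)\le Kk/n^2\to0$. The same decomposition now proves (a) for general $\varphi$.

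*Step 5: the estimates.* Return to the true law, and condition only on $X_s,V_1,\dots,V_{j-1}$. The $V_{ij}$ are then independent, with densities $c_{\theta_{js}}(U_{is}^{j-1},\cdot)$. These have the form (10), with $\beta_sa(u_s)$ in place of $S$. Part (b) follows from (a), (12), (13) and Lindeberg's theorem. Finally, (a) and equicontinuity imply that the top-level criterion converges uniformly in $\vartheta$, which proves (c). ∎

### A.3. Proof of Theorem 2

Write $(X_t,Y_t)=\hat U(t)$ and $\varrho_0=\varrho(0)$. Each coordinate is a stationary diffusion with generator $f\mapsto(A^2f')'/2$. Let $P_t$ be its semigroup, and $\|\cdot\|$ the norm of $L^2[0,1]$.

For smooth $f$ with mean zero and norm one, put $f_v=A\,(P_vf)'$. Integration by parts gives $\frac d{dv}\|P_vf\|^2=-\|f_v\|^2$. Since $|A(u)|\ge\kappa\min(u,1-u)$, Hardy's inequality gives $\|f_v\|^2\ge\lambda\|P_vf\|^2$ for some $\lambda>0$. Hence

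$$
\|P_tf\|^2+\int_0^t\|f_v\|^2dv=1,\qquad\|P_tf\|^2\le e^{-\lambda t}. \tag{15}
$$

For two such functions $f$ and $g$, Itô's formula shows that

$$
\mathrm Ef(X_t)g(Y_t)=\mathrm E\{P_tf(X_0)P_tg(Y_0)\}+\int_0^tr(t-v)\,\mathrm E\{f_v(X_{t-v})g_v(Y_{t-v})\}\,dv. \tag{16}
$$

With $f=g=a$, these identities yield

$$
|r(t)|-\varrho_0\le\int_0^t\{|r(t-v)|-\varrho_0\}\|a_v\|^2dv .
$$

Gronwall's lemma gives $|r|\le\varrho_0$. Inserting this in (16), and using (15) and the density of smooth functions, we get $\varrho(t)\le\varrho_0$. The flow can be restarted at any time, so $\varrho$ is nonincreasing.

Now let $0<\varrho_0<1$. Separating $a_v$ into its mean and its centred part gives, for all $w$,

$$
|\mathrm E\,a_v(X_w)a_v(Y_w)|\le m(v):=\|a_v\|^2-(1-\varrho_0)\operatorname{Var}(a_v).
$$

The function $a_0=Aa'$ vanishes at the endpoints but not in between, so its variance is positive. By (16),

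$$
|r(t)|\le\varrho_0\|P_ta\|^2+\int_0^t|r(t-v)|m(v)\,dv. \tag{17}
$$

Together with (15), this shows that $|r(t)|<\varrho_0$ for $t>0$.

Also $\int_0^\infty m<1$, and by (15) there is a $\delta\in(0,\lambda)$ with $\int_0^\infty e^{\delta v}m(v)\,dv<1$. It then follows from (17) that $e^{\delta t}|r(t)|$ is bounded.

Finally, put $r^*_t=\max_{t/2\le w\le t}|r(w)|$. Split the integral in (16) at $v=t/2$, and use (15) and $xy\le(x^2+y^2)/2$. This gives

$$
\varrho(t)\le r_t^*+(\varrho_0-r_t^*)e^{-\lambda t/2},
$$

which proves both remaining claims. ∎

### A.4. Proof of Theorem 3

Write $\ell=\log n$, $\lambda=\ell^7$ and $\gamma_n=k/n$. Vectors have Euclidean norm $|\cdot|$, and matrices have operator norm $\|\cdot\|$ and Frobenius norm $\|\cdot\|_F$.

We use the scale $z=3^{-1/2}\log\{(1-u)/u\}$, for which $dz=-du/A(u)$. On this scale, $a(u)=\alpha(z)=\sqrt3\tanh(\sqrt3z/2)$, and $0<\alpha'\le3/2$. The functions $h_\theta/u$ and $(1-h_\theta)/(1-u)$ are smooth and positive. One step of a chain therefore reads

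$$
z\mapsto z-\theta a(v)+\theta^2m(\theta,z,v),\qquad\int m(0,z,v)\,dv=\tfrac12\alpha(z), \tag{18}
$$

where $m$ and its derivatives are bounded. Furthermore,

$$
\mathcal L_r=\tfrac12\sum_s\{\partial_s^2-\alpha(z_s)\partial_s\}+r\,\partial_1\partial_2. \tag{19}
$$

*Step 1: concentration.* The input $x\in\mathbb R^n$ of a chain is a uniformly random permutation of a fixed vector, and $-x$ has the same law. Let $\mathcal G=-\mathcal G$ be a set of such permutations, and let $F$ be odd and 1-Lipschitz on $\mathcal G$. We claim that for large $n$,

$$
\mathrm P\{x\in\mathcal G,\ |F(x)|>\ell^2\}\le n^{-10}. \tag{20}
$$

Extend $F$ to a 1-Lipschitz function on $\mathbb R^n$, and take its odd part. Let $y$ be the vector of true $z$-scores, whose entries are independent logistic variables.

By Chernoff's inequality, the following holds with probability at least $1-n^{-11}$. The $i$th order statistics of $x$ and $y$, counted from the nearer end, differ by at most $K\sqrt{\ell/i}$ for $i\ge K\ell$, and by at most $K\ell$ otherwise. On this event, $|x-y|\le K\ell^{3/2}$.

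Products of logistic laws satisfy a dimension-free Poincaré inequality, which implies $\mathrm P\{|F(y)-\mathrm EF(y)|>t\}\le Ke^{-\kappa t}$ (Bobkov and Ledoux [3]). As $\mathrm EF(y)=0$, (20) follows.

*Step 2: deterministic stability.* Consider any chain whose conditioning variables lie in $D$. Denote its states by $z_0=x,z_1,\dots$, and let $B$ be the matrix with columns $b_l=a(\hat v_l)$.

Call the partners *regular* if $\|B\|\le\ell^2\sqrt n$ and if, on the $z$-scale, each partner is within $\lambda\sqrt{\gamma_n}$ of its own input in the maximum norm. Fix the conditioning variables, and suppose that the partners are regular. For $c\in\{1,3\}$, let $\mathcal G_j(c)$ be the set of inputs $x$ with these two properties:

1. For each conditioning variable of the chain, the empirical law of its normalised ranks paired with those of $x$ gives every rectangle its area, to within $n^{-1/4}$.
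2. For $l,l'\le j$, we have $|\hat\theta_l|\le\lambda/\sqrt n$ and $\|z_l-z_{l'}\|_\infty\le c\lambda\sqrt{|l-l'|/n}$.

On this set, averages of smooth functions of the data at steps $1,\dots,j+1$ are within $O(n^{-\kappa})$ of their integrals under independence. Hence (8) applies, and the average log-likelihood has second derivative $-1+o(1)$ near zero. Its maximiser is unique, and

$$
\hat\theta_l=\{1+O(n^{-\kappa})\}\,\alpha(z_{l-1})^Tb_l/n,\qquad|b_l|^2=n\{1+o(1)\}. \tag{21}
$$

By Condition 2, $\mathcal G_j(c)$ is symmetric, and $\hat\theta_l$ and $z_l$ are odd functions on it.

Take two inputs in $\mathcal G_j(3)$. Let $\delta_l$ be the difference between their states and $t_l$ that between their estimates, and put $t=(t_1,\dots,t_j)^T$. We claim that for $l,l'\le j$,

$$
|t|\le\frac{K\ell^2|\delta_0|}{\sqrt n},\qquad|\delta_l|\le K\ell^4|\delta_0|,\qquad\|\delta_l-\delta_{l'}\|_\infty\le K\ell^4\sqrt{\frac{|l-l'|}n}\,|\delta_0|. \tag{22}
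$$

Subtracting the two updates (18) and the two likelihood equations, we obtain

$$
\delta_l=D_l\delta_{l-1}-t_lp_l,\qquad n\eta_lt_l=q_l^T\delta_{l-1}. \tag{23}
$$

Here $\eta_l=1+o(1)$, and $D_l=I+O(\lambda^2/n)$ is diagonal. The entries of $p_l-b_l$ and $q_l-J_lb_l$ are $O(\lambda/\sqrt n)$, where $J_l$ is the diagonal matrix of difference quotients of $\alpha$ between the two states. In particular,

$$
0\le J_l\le\tfrac32I,\qquad\|J_l-J_{l'}\|\le K\lambda\sqrt{|l-l'|/n}.
$$

Let $\Pi_l=D_l\cdots D_1$. Let $P$ and $Q$ have columns $\Pi_l^{-1}p_l$ and $\Pi_{l-1}q_l$ for $l\le j$, and restrict $B$ to its first $j$ columns. Then (23) becomes

$$
\{n\operatorname{diag}(\eta_l)+\operatorname{low}(Q^TP)\}\,t=Q^T\delta_0, \tag{24}
$$

where $\operatorname{low}$ denotes the strictly lower triangular part.

We need two dyadic bounds. First, $\|\operatorname{low}(M)\|\le K\ell\|M\|$, because the triangle splits into $O(\ell)$ families of blocks with disjoint rows and columns.

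Second, suppose that $\|M_l-M_{l'}\|\le K\lambda\sqrt{|l-l'|/n}$. Then the matrix with columns $(M_l-M_1)b_l$ has norm at most $K\lambda\ell\sqrt{\gamma_n}\|B\|$. To see this, telescope $M_l-M_1$ along the binary digits of $l-1$. The term at scale $2^q$ is constant on each of at most $2k/2^q$ blocks of indices, and has norm at most $K\lambda\sqrt{2^q/n}$. By the Cauchy–Schwarz inequality over the blocks, that scale contributes at most $K\lambda\sqrt{\gamma_n}\|B\|$.

Apply the second bound to $\Pi_l^{-1}$ and to $\Pi_{l-1}J_l$, and bound the entrywise errors in the Frobenius norm. We get

$$
\|P-B\|+\|Q-J_1B\|\le n^{1/2-\varepsilon/3}.
$$

By the first bound, $\operatorname{low}(Q^TP)$ differs from $\operatorname{low}(B^TJ_1B)$ by $o(n)$ in norm. Since $0\le J_1\le\frac32I$,

$$
t^T\operatorname{low}(B^TJ_1B)\,t=\tfrac12(Bt)^TJ_1Bt-\tfrac12\sum_lt_l^2\,b_l^TJ_1b_l\ge-\{\tfrac34+o(1)\}n|t|^2 .
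$$

Multiplying (24) by $t^T$ therefore gives $\{\frac14-o(1)\}n|t|^2\le K\ell^2\sqrt n\,|t||\delta_0|$. This is the first inequality of (22). The second follows from $|\delta_l|\le K(|\delta_0|+\|P\||t|)$. The third follows by summing the first equation of (23) in one coordinate, since $\lambda^2\sqrt{\gamma_n}\le1$.

*Step 3: all chains are stable.* Keep the regular partners fixed. The input is independent of them. By the exponential bound for bivariate empirical distribution functions, property 1 fails with probability at most $n^{-10}$.

On $\mathcal G_{j-1}(1)$, the function $\alpha(z_{j-1})^Tb_j/n$ is odd and has Lipschitz constant $K\ell^4/\sqrt n$. By (20) and (21), $|\hat\theta_j|\le K\ell^6/\sqrt n$ outside an event of probability $n^{-10}$. The input then lies in $\mathcal G_j(3)$.

Now apply (20) on $\mathcal G_j(3)$ to each coordinate of each $z_j-z_l$, using the last bound in (22). Outside an event of probability $n^{-8}$, the input lies in $\mathcal G_j(1)$.

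Call a chain *good* if its partners are regular and its input lies in $\mathcal G_j(1)$, with $j$ its length. We have shown that

$$
\mathrm P(\text{the partners are regular, but the chain is not good})\le Kn^{-7}. \tag{25}
$$

It remains to establish regularity. Let $\tilde b_l$ equal $b_l$ if the chain producing the $l$th partner is good, and zero otherwise. Given the variables $d_1,\dots,d_{l-1}$, this is an odd function of the input for $d_l$, and so has mean zero. By (20) and (22), its conditional covariance matrix has norm at most $K\ell^{12}$. Also, $|\tilde b_l|^2\le3n$.

We use Freedman's inequality for matrices (Tropp [19]). Suppose that an $n\times k$ martingale has increments of norm at most $R$, and both predictable quadratic variations of norm at most $\sigma^2$. Then its norm exceeds $y$ with probability at most

$$
(n+k)\exp\{-y^2/(2\sigma^2+2Ry/3)\}.
$$

Adding the columns $\tilde b_l$ one at a time, we may take $R^2=\sigma^2=3n$. Hence

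$$
\mathrm P(\|\tilde B\|>\ell^2\sqrt n)\le2ne^{-\kappa\ell^2}. \tag{26}
$$

There are $O(n^2)$ chains. With probability tending to one, none of the events in (25) and (26) occurs. In that case, induction on the length shows that every chain is good. This proves (a).

*Step 4: the expansion.* Write $X\prec Y$ if $|X|\le\ell^KY$ with probability tending to one. Call a term negligible if it is $o_P(\gamma_n+n^{-1/2})$.

For $s=1,2$, let $x_s$ be the input, $y_s$ the vector of true $z$-scores and $\alpha_s=\alpha(y_s)$. Let $B_s$ be the partner matrix, $\hat\theta_s\in\mathbb R^k$ the vector of estimates and $e_s$ the total displacement along the chain. We know that

$$
|x_s-y_s|\prec1,\qquad\|e_s\|_\infty\prec\sqrt{\gamma_n},\qquad\|B_s\|\prec\sqrt n .
$$

By (20) and (22), $w^Tb_l\prec|w|$ for any vector $w$ determined by the variables other than $d_l$. This holds simultaneously for $O(k)$ such pairs. Taking $w=\alpha(z_{l-1})-\alpha(x_s)$ in (21), we find

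$$
|\hat\theta_s-B_s^T\alpha_s/n|\prec n^{-\kappa}\sqrt{\gamma_n}+n^{-1/2}. \tag{27}
$$

Expand $\psi$ on the $z$-scale to second order in $e=(e_1,e_2)$. The remainder is $\prec\gamma_n^{3/2}$. Evaluating the derivatives at $y$ instead of $x$ costs $\prec\sqrt k/n$. Both errors are negligible.

Consider first the linear term $w^Te_s/n$, where $w_i=\partial_s\psi(y_{i1},y_{i2})$. By (18),

$$
e_s=-B_s\hat\theta_s+\sum_l\hat\theta_{ls}^2\,m(\hat\theta_{ls},z_{l-1},\hat v_l). \tag{28}
$$

Since $|B_s^Tw|\prec\sqrt{kn}$, (27) shows that the first part contributes $-w^TB_sB_s^T\alpha_s/n^2$, up to a negligible error.

The pairs $(w_i,\alpha_{is})$ are bounded, independent and identically distributed, and independent of $B_s$. Moreover, $\alpha_{is}$ is centred. Given $B_s$, the quadratic form therefore has mean $-\{\gamma_n+o(\gamma_n)\}\mathrm E(\alpha_s\partial_s\psi)$. Its standard deviation is at most

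$$
K\big(\|B_sB_s^T\|_F+|B_sB_s^T\mathbf 1|\big)/n^2\prec\sqrt k/n .
$$

The same calculation shows that $|\hat\theta_s|^2-\gamma_n$ is negligible. By (18) and Hoeffding's inequality,

$$
w^Tm(\hat\theta_{ls},z_{l-1},\hat v_l)/n\to\tfrac12\mathrm E(\alpha_s\partial_s\psi)
$$

in probability, uniformly in $l$. Up to a negligible error, the linear term is thus $-\frac12\gamma_n\mathrm E(\alpha_s\partial_s\psi)$.

For the quadratic terms, let $B_0$ have columns $b^0_l$, obtained by applying $a$ to the true uniform scores of the variables in $D$. Its entries are independent, with mean zero and variance one, and $\|B_0\|\prec\sqrt n$. After a reordering of the columns, $\|B_s-B_0\|_F\prec k$. Hence $\|B_sB_s^T-B_0B_0^T\|_F\prec k\sqrt n$.

As $\alpha_s$ is centred and independent of these matrices, (27) and (28) give

$$
|e_s+B_0B_0^T\alpha_s/n|\prec n^{-\kappa}\sqrt k+1 .
$$

Let $\Psi$ be the diagonal matrix with entries $\partial_s\partial_{s'}\psi(y_{i1},y_{i2})$, and put $f_{ls}=(\alpha_s^Tb_l^0)\,b_l^0$. Up to a negligible error,

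$$
e_s^T\Psi e_{s'}/n=n^{-3}\sum_{l,l'}f_{ls}^T\Psi f_{l's'} .
$$

Given $y$, the vectors $f_{ls}$ are independent over $l$. They have mean $\alpha_s$ and covariance matrices of norm $O(n)$. The terms with $l\ne l'$ thus have total mean $O(\gamma_n^2)$ and standard deviation $O(\gamma_nn^{-1/2})$. Those with $l=l'$ have total standard deviation $O(\sqrt k/n)$ and mean

$$
\gamma_n\{\mathrm E(\alpha_s\alpha_{s'})\,\mathrm E(\partial_s\partial_{s'}\psi)+o_P(1)\}.
$$

Collecting the terms and comparing with (19) proves (b).

For (c), both estimators are consistent, because the two criteria converge uniformly to the same limit. Expanding their likelihood equations around $\vartheta$ and applying (b) to the score gives the result. ∎

### A.5. Proof of Theorem 4

*Step 1: reduction to least squares.* Suppose that the two arguments of a Gaussian edge have mean square one on the normal scale. The unconstrained maximum likelihood estimate of their covariance matrix then has unit diagonal. The SSP estimate is therefore their mean product, and the $h$-functions return least squares residuals, again with mean square one.

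Let $\hat Z_p\in\mathbb R^n$ be the standardised normal scores of variable $p$, which sum to zero. Let $P$ be the projection on the orthogonal complement of $\mathbf 1$ and the columns $\hat Z_D$. Provided that $(\hat Z_s,\hat Z_D)$ has full rank, induction shows that the arguments at the top are $\sqrt n\,P\hat Z_s/|P\hat Z_s|$.

Let $Z_p$ be the true normal scores. Then $Z_s=Z_D\beta_s+\sigma_s\epsilon_s$, where $|\beta_s|$ and $1/\sigma_s$ are bounded. The rows of $(\epsilon_1,\epsilon_2)$ are independent copies of $\epsilon$, and are independent of $Z_D$.

*Step 2: the ranking errors.* Put $E_p=\hat Z_p-(Z_p-\bar Z_p\mathbf 1)$. The expected squared $W_2$ distance between a standard normal sample and its law is $O(\log\log n/n)$ (Bobkov and Ledoux [4]).

For the deterministic scores, the squared distance is $O(1/n)$. Indeed, the $i$th score lies in the $i$th quantile interval. The inner intervals have length $O\{1/\min(i,n+1-i)\}$, and the two outer ones contribute $O(1/n)$. The standardisation changes the distance by $O(n^{-1/2})$.

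Thus $\mathrm E|E_p|^2=O(\log n)$. As $|E_p|$ is a 1-Lipschitz function of $Z_p$, Gaussian concentration gives $\mathrm E|E_p|^4=O(\log^2n)$.

Let $R$ be the correlation matrix of the variables in $D$. For any square-integrable vector-valued $F$, the Hermite expansion gives

$$
\mathrm E\langle F(Z_p)-\mathrm EF,\,F(Z_{p'})-\mathrm EF\rangle=\sum_{q\ge1}c_qR_{pp'}^q,\qquad c_q\ge0 .
$$

By Schur's inequality, the entrywise powers of $R$ have norm at most $\|R\|$. Hence, for any weights $w$,

$$
\mathrm E\Big|\sum_{p\in D}w_p\{F(Z_p)-\mathrm EF\}\Big|^2\le\|R\|\,|w|^2\,\mathrm E|F|^2. \tag{29}
$$

Taking $F=E_p$, which has mean zero, yields $|E_D\beta_s|^2=O_P(\log n)$.

Next, take $F=E_pE_p^T$ and $w_p=1$. By exchangeability, $\|\mathrm EF\|=\mathrm E|E_p|^2/(n-1)$. So (29) gives $\|E_D\|^2=O_P(\sqrt n\log n)$.

The smallest singular value of a standard Gaussian $m\times q$ matrix is at least $\sqrt m-\sqrt q-O_P(1)$ (Davidson and Szarek [6]). That of the centred matrix $(Z_s,Z_D)$ is therefore at least $\kappa\sqrt n$, with probability tending to one. This proves the full rank required in Step 1. It also shows that $\|P-P_0\|\to0$ in probability, where $P_0$ is defined like $P$, with $Z_D$ in place of $\hat Z_D$.

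In summary,

$$
P\hat Z_s/\sigma_s=P(\epsilon_s+\delta_s),\qquad\delta_s=(E_s-E_D\beta_s)/\sigma_s,\qquad|\delta_s|^2=O_P(\log n). \tag{30}
$$

*Step 3: proof of (a).* Let $\mathcal E$ be the $n\times2$ matrix with the centred $\epsilon_s$ as columns. The range of $P_0$ is a uniformly distributed subspace of $\mathbf 1^\perp$, of dimension $n-k-1$, and is independent of $\mathcal E$. Hence $\mathcal E^TP_0\mathcal E/n\to(1-\gamma)\Sigma$ in probability.

Decompose $P_0\mathcal E=\mathcal EM+Y$, with $Y$ orthogonal to $\mathcal E$. Then $M\to(1-\gamma)I$ and $Y^TY/n\to\gamma(1-\gamma)\Sigma$.

Given $\mathcal E$, the law of $Y$ is invariant under rotations that fix $\mathbf 1$ and $\mathcal E$. We may therefore represent it as $O(Y^TY)^{1/2}$. Here $O$ is obtained by projecting an independent standard Gaussian $n\times2$ matrix $N$ off these three directions, and orthonormalising. Clearly $\|O-N/\sqrt n\|\to0$ in probability.

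By (30), the top-level arguments are thus within $o_P(\sqrt n)$, in the Frobenius norm, of

$$
\sqrt{1-\gamma}\,(\epsilon_1,\epsilon_2)+\sqrt\gamma\,N\Sigma^{1/2}.
$$

The rows of this matrix are independent copies of $Y_\gamma$, which proves the convergence.

If $\gamma>0$ and $Y_\gamma$ has the law of $\epsilon$, then iterating (6) shows that $\epsilon$ is Gaussian. The converse is immediate.

*Step 4: proof of (b).* Put $\nu=n-k-1$ and $y_s=P(\epsilon_s+\delta_s)$. By (30), the Gram matrix of $y_1,y_2$, divided by $\nu$, is $\Sigma+O_P(\sqrt{\log n/n})$. Taylor expansion gives

$$
\hat\rho-\rho=\frac1\nu\Big\{y_1^Ty_2-\frac\rho2(|y_1|^2+|y_2|^2)\Big\}+O_P\Big(\frac{\log n}n\Big).
$$

Within the braces, the terms quadratic in $\delta$ are $O_P(\log n)$. The linear ones are

$$
(\epsilon_2-\rho\epsilon_1)^TP\delta_1+(\epsilon_1-\rho\epsilon_2)^TP\delta_2 .
$$

The vector $\epsilon_2-\rho\epsilon_1$ is independent of $(Z_1,Z_D)$, which determines $P\delta_1$. The first of these terms is therefore $O_P(\sqrt{\log n})$, and by symmetry so is the second.

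Given $P$, what remains is distributed as a sum of $\nu$ independent copies of $G_1G_2-\rho(G_1^2+G_2^2)/2$. This variable has mean zero and variance $(1-\rho^2)^2$, and the central limit theorem completes the proof. ∎
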